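# Category and Measure Together: A Coding Theorem and the Limits of Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Continuum Hypothesis, the Sierpiński–Erdős theorem allows "measure 0" and "first category" to be exchanged in set-theoretic assertions about sets of reals. We ask what remains of this principle for relations, when both notions occur in one assertion. Our setting is first-order logic with Friedman's measure and category quantifiers, interpreted in Borel structures.

We prove in ZFC that the two notions cannot be exchanged, and that together they define the natural numbers and code every set of natural numbers. The sentences true in all Borel structures have the many-one degree of true second-order arithmetic. Even over totally Borel structures, where every definable relation is Borel, duality and compactness fail and validity is $\Pi^1_1$-hard. Hence there is no recursive axiomatization. We also show that no product of two bijections carries the null subsets of the plane onto the meager ones.

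## 1 Introduction

Measure and category give two meanings to the words "almost all," and a theorem proved for one of them very often has a twin for the other [Oxt80]. The classical explanation is due to W. Sierpiński [Sie34] and P. Erdős [Erd43].

**Theorem 1 (Duality Principle)** *If the Continuum Hypothesis holds, then some involution of the reals exchanges the null sets with the meager sets.*

R. Freivalds and C. Smith [FS] showed that, on the recursive functions, suitable types of identifiability supply a third notion of the same kind. They then asked how far such notions can be permuted in an assertion that mentions several of them. They found that the cyclic permutation can fail, while the exchange of measure and category survives (their Theorem 22). These principles concern sets. Many of the twin theorems, beginning with those of Fubini and Kuratowski–Ulam, concern definable *relations*. We study mixed assertions about such relations, using classical measure and category.

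A language for this purpose was introduced by H. Friedman; see [Ste85]. It extends first-order logic by the quantifiers "for non-null many $x$" and "for non-meager many $x$." According to the account in [Ste85], either quantifier taken alone gives a compact, recursively axiomatizable logic of totally Borel structures, and it is the same logic in both cases. We do not use these results, but they suggest two questions. Can the joint laws of measure and category be axiomatized? Are those laws symmetric in the two notions? The involution of Theorem 1 cannot be Borel, so it does not answer the second question.

Both answers are negative. We give one sentence, describing an ordered family of equivalence relations, that has a totally Borel model although its dual has no Borel model (Corollary 7). Every Borel model of this sentence codes all sets of natural numbers (Theorem 5). From this we deduce that validity is $\Pi^1_1$-hard over totally Borel structures (Corollary 10), and equivalent to second-order arithmetic over Borel structures (Theorem 11). If quantification over small relations is allowed, duality fails even for one notion at a time (Theorem 15).

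We know of no earlier result on the complexity of the joint logic. Probability logics with numerical thresholds can be highly undecidable [Hoo78], but our language has no numerical probabilities. The measure quantifier makes the monadic theory of $(\mathbb N,<)$ undecidable [MSM18], but there the natural numbers and their subsets are given in advance. Here they have to be recovered inside an arbitrary model. The contrast between $F_\sigma$ and $G_\delta$ sets behind Theorem 4 is familiar from work on mixed products of the two ideals [Men76, BG10]. The closest predecessor of Theorem 15 is T. Bartoszyński's theorem that no duality map preserves addition [Bar00]; see also [Bal12].

## 2 Technical Preliminaries

Let $\mathcal C$ be the space of all $\{0,1\}$ valued functions on $\mathbb N$, with the coin-tossing measure and the product topology. Languages are finite and relational, and include equality. Formulas are built with the connectives, the usual quantifiers, and two further quantifiers:

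- $Q_m x\,\psi$ says that the set of $x$ satisfying $\psi$ is not null;
- $Q_c x\,\psi$ says that this set is not meager.

The *dual* $\sigma^*$ of a sentence $\sigma$ is obtained by exchanging $Q_m$ and $Q_c$.

A *Borel structure* has domain $\mathcal C$ and Borel basic relations. It is *totally Borel* if every formula defines a Borel relation. In examples we adjoin countably many points to $\mathcal C$, or omit countably many. Such a domain is identified with $\mathcal C$ by a bijection that is the identity outside a countable set. This does not affect which sets are Borel, null or meager.

We use the following standard facts [Kec95]. Coanalytic sets are measurable and have the Baire property. A disjoint family of non-null measurable sets is countable, and so is a disjoint family of non-meager sets with the Baire property. A non-null Borel set has a non-null compact subset. Under a continuous open surjection of Polish spaces, a Borel set is meager iff its preimage is meager.

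A set of infinite words over a finite alphabet is *regular* if it is definable in the monadic second-order logic of $(\mathbb N,<)$.

**Theorem 2** [MSM18, Propositions 3.2 and 4.3] *Regular sets are Borel. If $L\subseteq(\Sigma\times\Gamma)^{\mathbb N}$ is regular, then so is the set of $w\in\Sigma^{\mathbb N}$ for which $\{c:(w,c)\in L\}$ is not meager.*

## 3 The Coding Theorem

Consider sets $N,X\subseteq\mathcal C$, a relation $<$ on $N$, and a ternary relation $x\sim_n y$, where $n\in N$ and $x,y\in X$. Put
$$A(x,y)=\{n\in N: x\sim_n y\}.$$
Write $x\equiv_n y$ if $x\sim_m y$ for all $m\le n$. "Bounded" means bounded above in $N$.

**Definition 1** *These data form a* clock *if:*

1. *$N$ and $X$ are nonempty, $<$ is a linear order without a last element, and each $\sim_n$ is an equivalence relation on $X$; moreover, if $A(x,y)$ has an element above $m$, then it has a least such element;*
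2. *there is a $z\in X$ such that, for every $n\in N$, the set of $x\in X$ for which $n$ is the least element of $N-A(x,z)$ is not null;*
3. *no class of any $\equiv_n$ is null;*
4. *for every $y\in X$, the set of $x\in X$ with $A(x,y)$ unbounded is null;*
5. *$X$ is not meager, and for every $x\in X$ the set of $y\in X$ with $A(x,y)$ bounded is meager.*

*A* dual clock *is defined by exchanging "null" and "meager."*

Being a clock is expressed by one sentence $\Theta$, and being a dual clock by $\Theta^*$. Below, a *class* is a class of some $\equiv_n$.

**Lemma 3** *In a Borel clock or dual clock, $N$ is countable and there are countably many classes, all Borel. Furthermore, there is a nonempty $G_\delta$ set $Z\subseteq X$ such that*

1. *every nonempty relatively open subset of $Z$ is non-meager in $\mathcal C$, and*
2. *every class meets $Z$ in a relatively clopen set.*

Proof: The sets in condition (2) of Definition 1 are coanalytic and pairwise disjoint. Either all are non-null or all are non-meager, so $N$ is countable. Hence each $\equiv_n$ is Borel, and it has countably many classes by (3).

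The set $X$ is non-meager, by (5) in a clock and by (3) in a dual clock. Choose a nonempty open $U$ with $U-X$ meager. For each class $C$ choose an open $U_C$ with $C\,\triangle\,U_C$ meager. Obtain $Z$ by removing from $U$ a meager $F_\sigma$ set containing $U-X$ and all these differences. The first assertion is immediate. Each class is relatively open in $Z$. Since the classes of a fixed $\equiv_n$ partition $Z$, each is relatively closed as well. ☒

**Theorem 4** *There is no Borel dual clock.*

Proof: Suppose there is one. Take $Z$ from Lemma 3 and a countable dense set $Z_0\subseteq Z$. Fix $y\in X$, and for $a\in N$ put
$$Z_{y,a}=\{x\in Z: A(x,y)\text{ has no element above }a\}.$$
For each $n$, the set $\{x:x\sim_n y\}$ is a union of classes. Hence $Z_{y,a}$ is closed in $Z$.

By the dual of (4), the countably many sets $Z_{y,a}$ cover $Z$ up to a meager set. One of them is non-meager. It therefore has interior in $Z$ and meets $Z_0$.

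Thus for every $y\in X$ there is an $x\in Z_0$ with $A(x,y)$ bounded. By the dual of (5), each $x\in Z_0$ serves only a null set of $y$. So $X$ is null, contrary to the dual of (5). ☒

The order of a clock has not been required to have type $\omega$. We now find definable subsets that do. A *parameter* is a tuple
$$p=(x^0,y^0,x^1,y^1,x^2,y^2,a)\in X^6\times N.$$
Write $A^i=A(x^i,y^i)$. Let $S(p)$ consist of those $n$ such that, for some $m\in A^0$ with $m>a$, $n$ is the least element of $A^1\cup A^2$ above $m$. Put $B(p)=S(p)\cap A^1$. Both sets are first-order definable from $p$.

**Theorem 5 (Coding Theorem)** *In any Borel clock, for every $B\subseteq\mathbb N$ there is a parameter $p$ such that $S(p)$ is unbounded and*
$$(S(p),<,B(p))\cong(\mathbb N,<,B).$$

Proof: We use category to create a new element of $A(x,y)$, and measure to stop further elements from appearing.

Take $Z$ from Lemma 3 and fix a complete compatible metric $d$ on it. Call a pair $(K,y)$ *quiet at $a$* if $K\subseteq X$ is compact and non-null, $y\in Z$, and no $A(x,y)$ with $x\in K$ has an element above $a$. Such a pair is also quiet at every larger element. Since $X$ is non-null and $N$ is countable, (4) gives a pair that is quiet at some $a_0$.

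*Claim.* Let $(K,y)$ be quiet at $a$, and let $\varepsilon>0$. There is a pair $(K',y')$, quiet at some $a'>a$, such that $K'\subseteq K$, $d(y,y')<\varepsilon$, $y'\equiv_a y$, and $A(x,y')$ meets $(a,a']$ for every $x\in K'$.

There are only countably many classes, so some $x_0\in K$ lies in no class that meets $K$ in a null set. The points $y'\in Z$ with $d(y,y')<\varepsilon$ and $y'\equiv_a y$ form a nonempty relatively open set, which is non-meager. By (5), one of them has $A(x_0,y')$ unbounded.

Choose $m>a$ in $A(x_0,y')$. The set $\{x\in K:x\equiv_m x_0\}$ is non-null, and all its members have $m\in A(x,y')$. By (4), almost all its members have $A(x,y')$ bounded. As $N$ is countable, a non-null Borel set of them share a bound $a'$, necessarily with $a'\ge m$. A non-null compact subset $K'$ of this set proves the claim.

Define a word $w\in\{0,1,2\}^{\mathbb N}$ by
$$w(2k)=0,\qquad w(2k+1)=\begin{cases}1&\text{if }k\in B,\\2&\text{otherwise.}\end{cases}$$
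At stage $j$ we have three pairs $(K^i_j,y^i_j)$, for $i=0,1,2$, all quiet at $a_j$. Start with three copies of the pair found above.

Apply the claim to the pair with index $i=w(j)$, taking $a=a_j$ and $\varepsilon=2^{-j}$. Leave the other two pairs unchanged. Choose $a_{j+1}$ above the resulting $a'$ and above the $j$th element in a fixed enumeration of $N$. The intervals $I_j=(a_j,a_{j+1}]$ then partition the part of $N$ above $a_0$.

By compactness, choose $x^i\in\bigcap_jK^i_j$. By completeness, $y^i=\lim_jy^i_j$ exists in $Z$. For $l\ge j$ we have $y^i_l\equiv_{a_j}y^i_j$. Since classes are closed in $Z$, also $y^i\equiv_{a_j}y^i_j$. This holds for every $j$, so
$$A^i\cap I_j=A(x^i,y^i_{j+1})\cap I_j.$$
If $i=w(j)$, this set is nonempty by the claim. Otherwise $y^i_{j+1}=y^i_j$, and the set is empty by quietness at $a_j$. Hence
$$A^i\text{ meets }I_j\iff i=w(j).$$

Let $p=(x^0,y^0,x^1,y^1,x^2,y^2,a_0)$. The elements of $A^0$ above $a_0$ lie in the intervals $I_{2k}$, and each such interval contains one. For $m\in I_{2k}$, the least element of $A^1\cup A^2$ above $m$ exists by (1). It is the least element $s_k$ of $(A^1\cup A^2)\cap I_{2k+1}$. Therefore $S(p)=\{s_0<s_1<\cdots\}$ is unbounded, and $s_k\in B(p)$ iff $k\in B$. ☒

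## 4 Suitable Structures

A structure that codes all sets of natural numbers can easily define non-Borel relations. We need clocks in which this does not happen. The analyses in this section follow the composition method of Feferman and Vaught [FV59].

**Definition 2** *The* standard clock *has domain $W=\mathbb N\sqcup X$, where $X=\prod_n\{0,1\}^{n+1}$ is identified with $\mathcal C$ by concatenation. Its order is $(\mathbb N,<)$, and $x\sim_n y$ means $x(n)=y(n)$.*

**Lemma 6** *The standard clock is a clock, and it is totally Borel.*

Proof: Conditions (1)–(3) are immediate. The event $x(n)=y(n)$ has probability $2^{-n-1}$, so (4) follows from the Borel–Cantelli lemma. For fixed $x$ and $a$, the set of $y$ with $y(n)\ne x(n)$ for all $n>a$ is closed and nowhere dense. This gives (5).

To a tuple $\bar a=(a_1,\dots,a_k)\in W^k$ assign an infinite word $w(\bar a)$ over a finite alphabet. Its $n$th letter records the two sets
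$$\{i:a_i=n\},\qquad\{(i,j):a_i,a_j\in X\text{ and }a_i(n)=a_j(n)\}.$$
We show that for every formula $\psi$ there is a regular $L$ such that $\psi(\bar a)$ holds iff $w(\bar a)\in L$. Since $w$ is a Borel map, the lemma will follow from Theorem 2.

Atomic formulas and connectives are immediate. Consider a quantifier applied to $\psi(\bar a,b)$. For $b\in\mathbb N$, the word $w(\bar a,b)$ is obtained by marking one position. Thus $\exists b\in\mathbb N$ preserves regularity. Such $b$ do not matter for $Q_m$ and $Q_c$.

For $b\in X$ define $c_b\in\{0,\dots,k\}^{\mathbb N}$ as follows. The value $c_b(n)$ is the least $i$ with $a_i\in X$ and $a_i(n)=b(n)$, and is $0$ if there is no such $i$. The word $w(\bar a,b)$ is obtained letter by letter from $w(\bar a)$ and $c_b$. By induction, $\psi(\bar a,b)$ is a regular condition on $(w(\bar a),c_b)$.

Let $C_n$ be the set of possible values of $c_b(n)$. It is determined by $\min(n,k)$ and the $n$th letter of $w(\bar a)$, because $0\in C_n$ whenever $n\ge k$. So "$c\in\prod_nC_n$" is a regular condition on $(w(\bar a),c)$. The map $b\mapsto c_b$ acts coordinatewise and is onto $\prod_nC_n$. We treat the three quantifiers in turn.

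*Existence.* The quantifier $\exists b\in X$ becomes $\exists c\in\prod_nC_n$.

*Measure.* The probability that $c_b(n)\neq0$ is at most $k2^{-n-1}$. Hence $c_b$ is eventually $0$ for almost all $b$, and every eventually zero member of $\prod_nC_n$ is attained with positive probability. So $Q_mb$ becomes "there is an eventually zero $c\in\prod_nC_n$."

*Category.* Let $r:\{0,\dots,k\}^{\mathbb N}\to\prod_nC_n$ replace each value outside $C_n$ by the least member of $C_n$. This map is monadically definable from $w(\bar a)$. Both $r$ and $b\mapsto c_b$ are continuous open surjections. Hence $Q_cb\,\psi$ holds iff the regular condition holds of $(w(\bar a),r(c))$ for non-meager many $c$. This is regular by Theorem 2. ☒

Together with Theorem 4, this settles the question of symmetry.

**Corollary 7** *The sentence $\Theta$ has a totally Borel model, while $\Theta^*$ has no Borel model.*

Some definability assumption is needed here. Under the Continuum Hypothesis, transporting the standard clock by a duality map gives a non-Borel model of $\Theta^*$.

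Next we attach clocks to an arbitrary structure $\mathfrak D$ with domain $D=\mathbb N$. For each $e\in D$ take a separate copy $W_e$ of the standard clock. Identify its part $X$ with the set of functions beginning with $0^e1$. Let $\mathfrak D^+$ have domain $D\sqcup\bigsqcup_eW_e$ and the following relations:

1. the set $D$ and the relations of $\mathfrak D$;
2. the relations of the clocks, with $e$ as an additional argument;
3. the relation $J(e,p,k,n)$, which says that $k,e\in D$ with $k\le e$, that $p$ is a parameter of $W_e$, and that $n\in S(p)$ has exactly $k$ predecessors in $S(p)$.

The restriction $k\le e$ ensures that each clock interacts with only finitely many elements of $D$.

**Lemma 8** *For every $\mathfrak D$, the structure $\mathfrak D^+$ is totally Borel.*

Proof: Call the singletons of $D$ and the sets $W_e$ *cells*. A *placement* assigns a cell to each free variable. For every formula $\psi$ we construct finite sets $\Delta_e(\psi)$ of formulas of the standard clock with the following property. Once a placement is fixed, the truth of $\psi$ depends only on the truth values, in the respective $W_e$, of those members of $\Delta_e(\psi)$ whose free variables are all placed in $W_e$.

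This suffices. On each product of cells, $\psi$ then defines a finite Boolean combination of sets that are Borel by Lemma 6, and there are countably many such products.

Under a fixed placement, an atomic formula is constant or is a formula of one clock. For each $e$ only finitely many such formulas arise; for $J$ this uses $k\le e$. For connectives, take unions of the sets $\Delta_e$.

Let $\psi$ be $Kx\,\chi$, where $K$ is $\exists$, $Q_m$ or $Q_c$. Put into $\Delta_e(\psi)$ the members of $\Delta_e(\chi)$ in which $x$ is not free. Add all formulas $Kx\,\beta$, where $\beta$ is a conjunction, without repetitions, of members of $\Delta_e(\chi)$ and their negations.

Fix a placement for $\psi$. Countable unions of null sets are null, and likewise for meager sets. So $\psi$ holds iff it holds with $x$ restricted to some one cell. It is enough to check that each restricted assertion depends only on the permitted truth values.

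If the cell is a singleton, this follows from the induction hypothesis when $K$ is $\exists$, and the restricted assertion is false otherwise. If the cell is $W_e$, then $\chi$ is equivalent to a finite disjunction $\bigvee_i(\alpha_i\wedge\beta_i)$. Here $\alpha_i$ concerns the other cells, and $\beta_i$ is a conjunction as above concerning $W_e$. The restricted assertion is then $\bigvee_i(\alpha_i\wedge Kx\,\beta_i)$, as required. ☒

## 5 Applications

Let $\varphi$ be a first-order sentence whose language contains a binary symbol $\prec$. An *$\omega$-model* of $\varphi$ is a model whose domain is ordered by $\prec$ in type $\omega$.

**Theorem 9** *From $\varphi$ one can compute a sentence $\varphi^\#$ such that the following are equivalent:*

1. *$\varphi$ has an $\omega$-model;*
2. *$\varphi^\#$ has a totally Borel model;*
3. *$\varphi^\#$ has a Borel model.*

*In every Borel model of $\varphi^\#$, a designated predicate $D$ defines an $\omega$-model of $\varphi$. The dual of $\varphi^\#$ never has a Borel model.*

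Proof: Use the language of $\mathfrak D^+$. The sentence $\varphi^\#$ says:

(a) $D$ is nonempty, is linearly ordered by $\prec$ without a last element, and satisfies $\varphi$.

(b) For each $e\in D$, the relations with additional argument $e$ form a clock.

(c) For each $e\in D$ and each parameter $p$ of that clock with $S(p)$ unbounded, there is an $n_0\in S(p)$ such that $J(e,p,\cdot,\cdot)$ is the graph of an injection of $\{k\in D:k\preceq e\}$ into $\{n\in S(p):n\le n_0\}$.

Suppose $\mathfrak D$ is an $\omega$-model of $\varphi$. We may assume that its order is $(\mathbb N,<)$. Then $\mathfrak D^+$ satisfies $\varphi^\#$ and is totally Borel by Lemma 8. So (1) implies (2), which trivially implies (3).

Now take a Borel model of $\varphi^\#$ and any $e\in D$. The clock with index $e$ is Borel. By Theorem 5 it has a parameter $p$ with $S(p)$ unbounded and of type $\omega$. By (c), $e$ has finitely many predecessors. Hence $D$ is an $\omega$-model of $\varphi$, by (a).

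Finally, a Borel model of the dual sentence would contain a Borel dual clock, contrary to Theorem 4. ☒

**Corollary 10** *Let "valid" mean true in all totally Borel structures. Then:*

1. *The set of valid sentences is $\Pi^1_1$-hard, already in a fixed finite language. In particular, no effective proof system is sound and complete for it.*
2. *Some countable set of sentences has no totally Borel model, although each of its finite subsets has one.*
3. *The set of valid sentences whose duals are valid is $\Pi^1_1$-hard. The set of valid sentences whose duals are not valid is $\Sigma^1_1$-hard.*

*The same assertions hold for Borel structures.*

Proof: The problem whether a recursive tree on $\mathbb N$ has an infinite path is $\Sigma^1_1$-complete [Rog67]. Given such a tree, let $\varphi$ say that $+$ and $\times$ satisfy their recursion equations along $\prec$, and that a further relation is the graph of a path. Then $\varphi$ has an $\omega$-model iff the tree has a path.

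By Theorem 9, $\neg\varphi^\#$ is valid iff there is no path, while its dual is always valid. This proves (1) and (3).

For (2), let $\varphi$ say that a predicate $P$ holds of exactly one element. Add to $\varphi^\#$, for every $m$, the sentence that this element has at least $m$ predecessors in $D$. Every finite subset holds in some $\mathfrak D^+$. The whole set has no Borel model, by Theorem 9. ☒

For Borel structures the complexity can be determined exactly.

**Theorem 11** *The set of sentences true in all Borel structures is many-one equivalent to the theory of $(\mathbb N,\mathcal P(\mathbb N),+,\times,\in)$.*

Proof: Let $\Theta^+$ be $\Theta$ together with the following assertions about new relation symbols. First, $+$ and $\times$ are operations on $N$ satisfying their recursion equations along $<$. Second, whenever $S(p)$ is unbounded, $J(p,\cdot,\cdot)$ is the graph of an order isomorphism $J_p$ of $N$ onto $S(p)$. The standard clock has an evident Borel expansion satisfying $\Theta^+$.

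In any Borel model of $\Theta^+$, Theorem 5 shows that $N$ has type $\omega$. Hence $(N,+,\times)$ is standard. The same theorem shows that every subset of $N$ equals $J_p^{-1}(B(p))$ for some $p$ with $S(p)$ unbounded.

Translate a sentence $\alpha$ of second-order arithmetic into $\alpha'$ as follows. Number variables range over $N$, set variables range over parameters $p$ with $S(p)$ unbounded, and membership of $k$ is read as $J_p(k)\in B(p)$. Then $\alpha$ is true iff $\Theta^+\to\alpha'$ holds in all Borel structures.

Conversely, the assertion that a given sentence holds in all Borel structures translates effectively into second-order arithmetic. Quantify over Borel codes for the relations. Express "null" by containment in a coded null $G_\delta$ set, and "meager" by containment in a coded meager $F_\sigma$ set. ☒

For each $\alpha$, the equivalence just proved is a theorem of ZFC. Taking for $\alpha$ the sentence "every real is constructible" gives the following.

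**Corollary 12** *If ZFC is consistent, there is a sentence whose truth in all Borel structures is independent of ZFC.*

## 6 Extended Principles

We first add the third notion of [FS], in its non-effective form. Call $U\subseteq\mathcal C$ *identifiable* if there are a list $h_0,h_1,\dots$ of functions and a learner, not necessarily recursive, that converges on the initial segments of each $f\in U$ to an index of $f$ in the list. Identifiable classes are countable, and the converse holds by identification by enumeration [Gol67]. Let $Q_i$ be the quantifier "for a non-identifiable class of $x$."

**Theorem 13** *For every permutation of $Q_m$, $Q_c$, $Q_i$ other than the identity, some sentence has a Borel model while its image has none.*

Proof: If the permutation fixes $Q_i$, use Corollary 7. Otherwise use
$$Q_ix\,Q_iy\,R(x,y)\ \wedge\ \neg Q_iy\,Q_ix\,R(x,y).$$
This holds when $R(x,y)$ means that $x(n)=y(2n)$ for all $n$. With $Q_m$ or $Q_c$ in place of $Q_i$, it fails for every Borel $R$ by the theorem of Fubini or of Kuratowski–Ulam. ☒

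Theorem 1 applies to assertions that quantify over small sets. One might hope to extend it to assertions that quantify over small relations, at least when only one notion occurs. For $S\subseteq\mathcal C\times\mathcal C$ write $S_a=\{y:(a,y)\in S\}$. Consider the following, where all small sets are subsets of $\mathcal C\times\mathcal C$.

**Assertion 14** *For every small $S$ there is a small $S'\supseteq S$ with this property: for every small $T$ there is a small $T'$ such that, for all $a,a_1,a_2$,*
$$S'_a\subseteq T_{a_1}\cup T_{a_2}\quad\Longrightarrow\quad S_a\subseteq T'_{a_1}\ \text{ or }\ S_a\subseteq T'_{a_2}.$$

**Theorem 15** *Assertion 14 is true for meager sets and false for null sets. Consequently there are no bijections $F,G$ of $\mathcal C$ such that $S\subseteq\mathcal C\times\mathcal C$ is null iff $(F\times G)(S)$ is meager.*

Proof: We use two representation theorems [BJ95, Theorems 2.2.4 and 2.5.7], viewing the plane as $\{0,1\}^{\mathbb N\times2}$.

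(M) Every meager set is contained in a meager set of the form
$$\{(x,y):(x{\restriction}I_n,y{\restriction}I_n)\ne(u{\restriction}I_n,v{\restriction}I_n)\text{ for all but finitely many }n\},$$
where $u,v\in\mathcal C$ and the $I_n$ partition $\mathbb N$ into finite intervals.

(N) Every null set is contained in the union of two null sets of the form
$$\{t:t{\restriction}P_n\in J_n\text{ for infinitely many }n\},$$
where the *blocks* $P_n$ are pairwise disjoint finite subsets of $\mathbb N\times2$ and $J_n\subseteq\{0,1\}^{P_n}$.

*Category.* Take $S'\supseteq S$ and $T'\supseteq T$ of the form (M). Let $I_n,u,v$ be the data for $S'$, and suppose $S'_a\subseteq T_{a_1}\cup T_{a_2}$. The set
$$K=\{y:y{\restriction}I_n\ne v{\restriction}I_n\text{ whenever }a{\restriction}I_n=u{\restriction}I_n\}$$
is a nonempty closed subset of $S'_a$. It is covered by the two $F_\sigma$ sets $T'_{a_i}$. By Baire's theorem, one of them contains a nonempty relatively open subset $O$ of $K$.

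Since $K$ is a product over the intervals $I_n$, every member of $S'_a$ can be moved into $O$ by changing finitely many values. The set $T'_{a_i}$ is invariant under such changes. Hence $S_a\subseteq S'_a\subseteq T'_{a_i}$.

*Measure.* Let $S$ consist of the pairs $(x,y)$ that agree on $[m,2m)$ for infinitely many $m$. It is null. Given a null $S'\supseteq S$, let $T\supseteq S'$ be a union of two sets as in (N).

Choose disjoint nonempty intervals $L_j=[m_j,2m_j)$ so far apart that no block of either set meets two of the sets $L_j\times2$. Let $V_1$ be the union of the $L_j$ with $j$ odd, and $V_2$ the union of the others. Every block avoids $V_1\times2$ or $V_2\times2$.

Suppose $a_i$ agrees with $a$ outside $V_i$, for $i=1,2$. If $(a,y)\in T$, then infinitely many of the blocks witnessing this avoid the same $V_i\times2$. They witness $(a_i,y)\in T$ as well. Therefore $S'_a\subseteq T_{a_1}\cup T_{a_2}$.

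Now let $T'$ be any null set. Choose $a,b,c\in\mathcal C$ independently at random. Let $a_i$ equal $b$ on $V_i$ and $a$ elsewhere. Let $y_i$ equal $a$ on $V_i$ and $c$ elsewhere. Each pair $(a_i,y_i)$ is uniformly distributed, so almost surely neither lies in $T'$. But $(a,y_i)\in S$ for both $i$. Thus $S_a$ is contained in neither $T'_{a_1}$ nor $T'_{a_2}$.

Finally, a map $F\times G$ sends sections to sections, so it preserves the truth of Assertion 14. ☒

## 7 Directions for Further Research

For totally Borel structures we have proved only the lower bound $\Pi^1_1$. Is validity in fact $\Pi^1_1$-complete?

Our clocks use definable sets that are neither null nor conull. The usual assertions about random and generic oracles obey zero–one laws. Our arguments do not decide whether duality and axiomatizability return when every set definable with parameters is required to be null or conull, and meager or comeager.

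All the results above concern classical measure and category. It remains open whether Theorem 15 has a counterpart on the recursive functions, with effective measure defined by martingales as in [FS]. Such a counterpart would show that the triality found there does not extend to binary relations.
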